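\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\rs}{rs}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\SR}{SR}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\TT}{\mathcal{T}}

\title{The Cost of Oversized Tensor Core Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The TCU model of Chowdhury, Silvestri and Vella adds to a RAM a unit that multiplies matrices of one fixed order in time proportional to their number of entries. We ask whether a larger unit can always replace a smaller one when there is an unlimited supply of independent work.

For semiring algorithms it cannot, and we characterize the loss up to a constant factor. Without latency, replacing a unit of order $s$ by one of order $ts$ has worst-case slowdown $\Theta(\min\{s,t^2/\rs(t)\})$, where $\rs$ is the extremal function of the Ruzsa--Szemer\'edi problem. The slowdown is thus $t^{o(1)}$, but unbounded. The characterization extends to every latency. We then show that the slowdown stays unbounded for bilinear algorithms of bounded depth over any field, where unwanted products may cancel. The main tool is a new triangle removal lemma for graphs whose edges carry vectors.
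\end{abstract}

\section{Introduction}
Accelerators for deep learning are built around a circuit that multiplies dense matrices of one fixed order. Vendors have chosen very different orders, such as $16$ on NVIDIA Volta and $256$ on the first Google TPU. Chowdhury, Silvestri and Vella~\cite{CSV} abstracted these circuits in the \emph{$(m,\ell)$-TCU model}, a RAM that multiplies an $n\times\sqrt m$ matrix by a $\sqrt m\times\sqrt m$ matrix in time $O(n\sqrt m+\ell)$. On large inputs, their algorithms get faster as $m$ grows. They also relate $m$ to the size of a cache, a resource of which more never hurts.

It is not clear, however, that a program written for a small unit runs well on a large one. Let the two units have orders $s$ and $ts$, so that one large call costs as much as $t^2$ small ones. A single small product plainly wastes the large unit, and the interesting case is a long batch of independent products. Placing the small matrices along the diagonal, as is done in practice~\cite{ZSGO}, fits only $t$ products in a call, although the operands have room for $t^2$. \emph{Given enough independent work, is a larger tensor unit always as good as a smaller one?}

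We show that the answer is negative in the semiring model, which is the setting of the optimality result for matrix multiplication in~\cite{CSV}, and for bilinear algorithms of bounded depth. Let $\rs(t)$ be the largest number of triangles in a tripartite graph with $t$ vertices per part in which every edge lies in exactly one triangle. For negligible latency, our results are the following.
\begin{enumerate}
\item \textbf{Simulation.} Independent executions of any algorithm for the small unit can be run on the large unit with slowdown $O(\min\{s,t^2/\rs(t)\})$. This is at most $2^{O(\sqrt{\log t})}$ (Theorem~\ref{thm:sim}).
\item \textbf{A matching lower bound.} Every semiring algorithm for $K$ independent products of order $s$ takes time $\Omega(Ks^2\min\{s,t^2/\rs(t)\})$ on the large unit, however large $K$ is (Theorem~\ref{thm:semi}). The small unit takes time $O(Ks^2)$. A large enough unit therefore gives no asymptotic speedup over the CPU.
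\item \textbf{Cancellation does not remove the loss.} Over any field, a bilinear algorithm of bounded depth computes the $K$ products in time $O(Ks^2)$ only if $s=O(1)$ or the unit has order $\Theta(s)$ (Theorem~\ref{thm:depth}).
\end{enumerate}

The third result needs a new tool. The triangle removal lemma says that a densely filled call contains many unwanted elementary products, but over a field these may cancel, within a call or between calls. Theorem~\ref{thm:removal} is a removal lemma that counts only the triangles which survive cancellation.

Section~\ref{sec:model} defines the two classes of algorithms, Section~\ref{sec:algos} gives the simulation, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:emem} compares them with external memory. We do not settle the question for algebraic algorithms with no restriction at all.

\subsection{Previous results}
\paragraph{Tensor core units.}
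Besides the problems in~\cite{CSV}, the model has been used for similarity search~\cite{AS} and prefix sums~\cite{ZM}. The lower bounds of~\cite{CSV} count elementary products or memory transfers, and give only $\Omega(Ks^2)$ for our problem. We know of no earlier work that compares units of different orders in this model.

\paragraph{Independent products inside a matrix product.}
The largest number of independent scalar products obtained from a $t\times t$ matrix product by setting variables to zero is $\rs(t)$. This was noted by Alman and B{\l}asiok~\cite{AB} and by Pratt~\cite{Pratt}, and our simulation applies their observation to blocks. The same graphs had been used to schedule shared communication channels~\cite{BLM,AMS}. Our contribution lies in the lower bounds, which allow an algorithm to split, duplicate and combine its inputs.

If arbitrary linear maps replace the zeroing, the number of independent products is the \emph{subrank} of matrix multiplication. Strassen~\cite{Strassen} showed that $\lceil 3t^2/4\rceil$ products can be approximated arbitrarily well. Kopparty, Moshkovitz and Zuiddam~\cite{KMZ} proved this optimal, and to our knowledge no $o(t^2)$ bound on the exact subrank is known. Corollary~\ref{cor:subrank} proves such a bound for all linear maps that have circuits of linear size and bounded depth.

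\paragraph{Bounded depth.}
Raz and Shpilka~\cite{RazS} proved superlinear lower bounds for matrix multiplication by bounded-depth circuits. Theorem~\ref{thm:depth} shows that the cost stays superlinear when the circuit has matrix multiplication gates of linear cost, unless their order is within a constant factor of the order of the inputs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Ruzsa--Szemer\'edi packings}
We view $(i,j,k)\in V_1\times V_2\times V_3$ as a triangle with edges $ij$, $jk$ and $ki$. A \emph{packing} is a set of pairwise edge-disjoint triangles whose edges form no other triangle. Let $\rs(h,t)$ be the size of a largest packing with $|V_1|=h$ and $|V_2|=|V_3|=t$, so that $\rs(t)=\rs(t,t)$. The construction of Ruzsa and Szemer\'edi~\cite{RS}, based on Behrend's sets~\cite{Behrend}, and Fox's bound for the removal lemma~\cite{Fox} give
\begin{equation}\label{eq:rs}
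2^{\Omega(\log^* t)}\le t^2/\rs(t)\le 2^{O(\sqrt{\log t})}.
\end{equation}
We use the removal lemma in the following form.

\begin{lemma}[\cite{RS}; see also~\cite{Fox}]\label{lem:rs}
For every $\epsilon>0$ there is $\delta>0$ such that a tripartite graph with $N$ vertices per part that contains $\epsilon N^2$ pairwise edge-disjoint triangles contains at least $\delta N^3$ triangles.
\end{lemma}

For $\lambda\ge0$ we define
$$
\rho(t,\lambda)=\min_{h\ge t}\frac{ht+\lambda}{\rs(h,t)}.
$$
Since $\rs(h,t)\le t^2$, the minimum exists and is at least $1+\lambda/t^2$. A subset of a packing is a packing, so splitting $V_1$ gives $\rs(h,t)\le\lceil h/t\rceil\rs(t)$. Hence
\begin{equation}\label{eq:rho}
\rho(t,\lambda)=\Theta\bigl(t^2/\rs(t)\bigr)\qquad\text{if }\lambda=O(t^2).
\end{equation}

\subsection{Trilinear forms and slice rank}
We consider trilinear forms over a field in three groups of variables $x$, $y$ and $z$. A \emph{matching} in a form is a set of monomials with nonzero coefficients, no two of which share a variable. The \emph{slice rank} $\SR(\Phi)$ is the least $r$ such that $\Phi$ is a sum of $r$ products, each of a linear form in one group and a bilinear form in the other two. Setting variables to zero does not increase it. A form of slice rank $r$ vanishes on a product of three subspaces whose codimensions sum to at most $r$.

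We will use the weights
\begin{equation}\label{eq:weights}
w_1(i,j)=(i+j-\sigma)^2,\qquad w_2(j,k)=k^2+2jk,\qquad w_3(k,i)=2k(i-\sigma),
\end{equation}
whose sum is $(i+j+k-\sigma)^2$. The next lemma combines these weights, which go back to Strassen~\cite{Strassen}, with the leading-term argument of Sawin and Tao~\cite{ST}.

\begin{lemma}\label{lem:slice}
If $\Phi=\sum_b\sum_{i,j,k=1}^N F_b(i,j,k)\,x_{bij}\,y_{bjk}\,z_{bki}$ has $L$ nonzero coefficients, then $\SR(\Phi)\ge L/(3N)$.
\end{lemma}
\begin{proof}
For some $\sigma$, there are $r\ge L/(3N)$ monomials of $\Phi$ with $i+j+k=\sigma$. They form a matching. Rename them $x_ey_ez_e$ for $1\le e\le r$, and set all other variables to zero. Give the variables the weights~\eqref{eq:weights}. These $r$ monomials then have weight zero, and all other monomials of $\Phi$ have positive weight. Order each group of variables by weight, breaking ties by increasing $e$ for $x$ and $z$, and by decreasing $e$ for $y$.

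Suppose that the form vanishes on three subspaces of total codimension less than $r$. On a subspace of dimension $d$, the last nonzero coordinate of a nonzero vector takes $d$ different positions. So for some $e$ the subspaces contain vectors whose last nonzero coordinates are $x_e$, $y_e$ and $z_e$. A monomial that contributes to the value of $\Phi$ at these vectors has weight at most zero. It is therefore some $x_{e'}y_{e'}z_{e'}$ whose three variables have the same weights as $x_e,y_e,z_e$. The tie-breaking rule gives $e'\le e$ and $e'\ge e$. Thus exactly one monomial contributes and the value is nonzero, a contradiction.
\end{proof}

\section[Batches in the (m,l)-TCU model]{Batches in the $(m,\ell)$-TCU model}\label{sec:model}
We write $S=\sqrt m$ for the order of the unit. A call multiplies an $n\times S$ matrix by an $S\times S$ matrix, for any $n\ge S$, and is charged $nS+\ell$. The \emph{$(K,s)$-batch problem} asks for $X_1Y_1,\dots,X_KY_K$, given $2K$ matrices of order $s$. When $S\ge s$ we put
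$$
t=\lfloor S/s\rfloor,\qquad \rho=\rho(t,\ell/s^2).
$$
The lower bounds apply to two classes of algorithms.

\paragraph{1: Semiring algorithms.}
These are straight-line programs of additions, multiplications and tensor calls, applied to inputs, earlier results and nonnegative real constants. The outputs must equal the required polynomials, and each scalar operation costs one unit of time. The operands of a call may be polynomials of any degree, including constants.

\paragraph{2: Bilinear algorithms of depth $\Delta$.}
A \emph{linear circuit} over a field has gates of unbounded fan-in, each computing a linear combination of its predecessors. A bilinear algorithm has three phases. First, two linear circuits compute forms in the entries $x$ of the left matrices and in the entries $y$ of the right matrices. Second, the algorithm performs scalar products and tensor calls, each with one operand made of $x$-forms and the other of $y$-forms, in either order and with zero entries allowed. Third, a linear circuit computes the outputs from the results. The algorithm has depth $\Delta$ if the three circuits have depth at most $\Delta$. Its time is the number of wires and scalar products, plus the cost of the calls.

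\subsection{Discussion on the model}
Both classes are nonuniform, so the program may depend arbitrarily on $K,s,m$ and $\ell$. Both contain the blocked multiplication algorithm of~\cite{CSV}, which has depth one. The second also contains the Strassen-like algorithms with $\Delta$ levels of recursion, for base cases of any size, and it allows linear combinations that mix different products of the batch.

The second class excludes unbounded depth and the use of the unit to apply constant matrices. Neither class allows rounding or approximation, and Section~\ref{sec:approx} shows that this matters.

\section{Algorithms}\label{sec:algos}

\subsection{Simulating a small unit}
The diagonal placement is already suboptimal for $t=3$, where one call can compute four products:
$$
\begin{pmatrix}X_1&X_2&0\\0&0&X_3\\0&0&X_4\end{pmatrix}
\begin{pmatrix}Y_1&0&0\\0&Y_2&0\\Y_3&0&Y_4\end{pmatrix}
=
\begin{pmatrix}X_1Y_1&X_2Y_2&0\\X_3Y_3&0&*\\ *&0&X_4Y_4\end{pmatrix}.
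$$
In general, view the operands as $h\times t$ and $t\times t$ arrays of blocks of order $s$, padded with zeros. Take a packing and assign one product $X_eY_e$ to each of its triangles $(i,j,k)$. Put $X_e$ in block $(i,j)$ of the left operand and $Y_e$ in block $(j,k)$ of the right operand. Each nonzero term in block $(i,k)$ of the result corresponds to a triangle through the edge $ki$. There is only one such triangle, so this block equals $X_eY_e$.

\begin{theorem}\label{thm:sim}
Let $S\ge s$, and consider an algorithm with worst-case time $T$ on the $(s^2,0)$-TCU. Any $K\ge t^2$ independent executions of it can be completed on the $(m,\ell)$-TCU in time
$$
O\bigl(KT\min\{s,\rho\}\bigr).
$$
\end{theorem}
\begin{proof}
Split the tall calls, so that each execution makes at most $2T/s^2$ square calls of order $s$. Performing them on the CPU gives the bound $O(KTs)$.

For the other bound, let $h$ attain the minimum defining $\rho$, and let $r=\rs(h,t)\le t^2$. Divide the executions into at most $2K/r$ groups of size at most $r$. Within a group, advance every unfinished execution to its next call, and serve all these calls at once as above. The left operand needs $\max\{hs,S\}\le 2hs$ rows, and $S\le 2ts$. Preparing and making the call thus takes time $O(hts^2+\ell)=O(s^2r\rho)$. There are $O((K/r)(T/s^2))$ such calls. The remaining work is $O(KT)$, and $\rho\ge1$.
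\end{proof}

The simulation has an optimal packing built in. The upper bound in~\eqref{eq:rs} is attained by an explicit one: the triangles $(i,i+a,i+2a)$, where $i\le t/3$ and $a$ ranges over a Behrend set in $[1,t/3]$.

\subsection{Approximate products}\label{sec:approx}
Strassen's construction~\cite{Strassen} removes the loss if we accept an arbitrarily small error over the reals. For a suitable $\sigma$, there are $\lceil3t^2/4\rceil$ triples in $\{1,\dots,t\}^3$ with $i+j+k=\sigma$. They are edge-disjoint, and we place one product on each. Scale the left, right and output blocks by $\eta^{w_1}$, $\eta^{w_2}$ and $\eta^{w_3}$, with the weights~\eqref{eq:weights}. The output block of the $e$-th triple then tends to $X_eY_e$ as $\eta\to0$.

The slowdown is now constant when $\ell=O(m)$, at the price of scaling factors as extreme as $\eta^{\pm\Theta(t^2)}$. In particular, no argument that is preserved under limits can prove the lower bounds below for $S\gg s$.

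\section{Lower bounds}\label{sec:lower}

\subsection{Semiring algorithms}
We prove the bound for a wider family of problems. Suppose that each output $z$ is a sum of monomials $xy$ with positive coefficients, and let $\TT$ be the set of resulting triples $(x,y,z)$. The problem has \emph{reuse at most $s$} if any two coordinates of a triple determine the third, and every input and every output occurs in at most $s$ triples. One example is the $(K,s)$-batch problem, with $|\TT|=Ks^3$. Another is the product of two sparse matrices with known supports and at most $s$ nonzeros in each row and column.

An algorithm need not arrange a call in blocks. We recover a packing from an arbitrary call by keeping a random $1/s$ fraction of its indices. Such sampling is a known way to relate packings to removal bounds; see the concluding remarks of~\cite{FL}.

\begin{theorem}\label{thm:semi}
Let $S\ge s$. On the $(m,\ell)$-TCU, every semiring algorithm for a problem with reuse at most $s$ takes time at least
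$$
|\TT|\cdot\min\left\{\frac12,\frac{\rho}{288\,s}\right\}.
$$
\end{theorem}
\begin{proof}
Expand each call into its elementary products and their sums. Write $[x]u$ and $[xy]u$ for the coefficients of the monomials $x$ and $xy$ in a value $u$, and $u_0$ for its constant term. Then
$$
[xy](uv)=u_0\,[xy]v+v_0\,[xy]u+[x]u\,[y]v+[y]u\,[x]v.
$$
Unrolling this identity through the program gives, for every output $z$,
$$
[xy]z=\sum_{g=u\cdot v}\gamma(g,z)\bigl([x]u\,[y]v+[y]u\,[x]v\bigr).
$$
The sum is over all products, and the numbers $\gamma(g,z)\ge0$ do not depend on $x$ or $y$. The elementary products that feed one output entry of a call have the same $\gamma(g,z)$.

Say that $g$ \emph{produces} $(x,y,z)$ in the first orientation if $\gamma(g,z)\,[x]u\,[y]v>0$, and in the second if $\gamma(g,z)\,[y]u\,[x]v>0$. Nothing cancels, so the produced triples are exactly those of $\TT$. The triples produced by one $g$ in one orientation form a Cartesian product of three sets. Two coordinates determine the third, so if this product is nonempty then all three sets are singletons. Assign each triple of $\TT$ to one product and orientation that produces it. A scalar multiplication receives at most two triples.

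Fix a call with $n$ rows and one orientation. Let $U$ be the set of triangles $(i,j,k)$ whose elementary product received a triple. Label each edge $ij$, $jk$, $ki$ of a member of $U$ with the unique input or output in the corresponding singleton. Distinct members of $U$ have distinct label triples, so each label occurs in at most $s$ members. Moreover, every triangle made of labeled edges produces its label triple, which therefore lies in $\TT$. This has two consequences for each $\tau_1\in U$.
\begin{enumerate}
\item[(a)] At most $3s$ members of $U$ share an edge with $\tau_1$.
\item[(b)] There are at most $s^3$ pairs $\tau_2,\tau_3\in U$ such that the first edge of $\tau_1$, the second edge of $\tau_2$ and the third edge of $\tau_3$ form a triangle. Indeed, there are at most $s$ choices for the label triple of that triangle, and then at most $s$ for each of $\tau_2$ and $\tau_3$.
\end{enumerate}

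Let $h=\lfloor n/s\rfloor\ge t$. Choose uniformly random sets of $h$ values of $i$, $t$ values of $j$ and $t$ values of $k$. Each vertex is chosen with probability between $1/(2s)$ and $1/s$, and conditioning on other vertices being chosen does not increase this probability. Then \emph{select} each member of $U$ whose vertices were all chosen, independently with probability $1/6$.

Discard a selected $\tau_1$ if it shares an edge with another selected triangle. Discard it also if there are selected $\tau_2,\tau_3$ as in (b) for which the triangle formed differs from $\tau_1$, $\tau_2$ and $\tau_3$. Given that $\tau_1$ is selected, the first event has probability at most $3s/(6s)=1/2$. In the second event the three triangles are distinct, and $\tau_2,\tau_3$ have three vertices outside $\tau_1$, so its probability is at most $s^3/(36s^3)=1/36$. The remaining triangles form a packing, of expected size at least
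$$
|U|\cdot\frac{1}{6(2s)^3}\cdot\frac{17}{36}\ge\frac{|U|}{144s^3}.
$$
Counting both orientations, the call receives at most $288s^3\rs(h,t)$ triples. It costs $nS+\ell\ge hts^2+\ell\ge s^2\rho\,\rs(h,t)$, which is at least $\rho/(288s)$ per triple.
\end{proof}

Theorems~\ref{thm:sim} and~\ref{thm:semi} match for every order and every latency.

\begin{corollary}\label{cor:tight}
For $S\ge s$ and $K\ge t^2$, the optimal time of a semiring algorithm for the $(K,s)$-batch problem on the $(m,\ell)$-TCU is
$$
\Theta\bigl(Ks^2\min\{s,\rho\}\bigr).
$$
Here $\rho=\Theta(t^2/\rs(t))$ if $\ell=O(m)$, and $\rho=\Theta(\ell/m)$ if $\ell\ge mt^{\epsilon}$ for a fixed $\epsilon>0$.
\end{corollary}
\begin{proof}
Only the estimates of $\rho$ remain, and the first is~\eqref{eq:rho}. Alon, Moitra and Sudakov~\cite[Theorem~2.6]{AMS} construct graphs on at most $t$ vertices with $\Omega_\epsilon(t^2)$ edges that are partitioned into at most $t^{1+\epsilon}$ induced matchings. Keep a bipartite subgraph with at least half of the edges, and for each matching add a vertex joined to the endpoints of its remaining edges. This gives $\rs(\lceil t^{1+\epsilon}\rceil,t)=\Omega_\epsilon(t^2)$. Hence $\rho(t,\lambda)=\Theta(\lambda/t^2)$ for $\lambda\ge t^{2+\epsilon}$. Finally, $\ell/(s^2t^2)=\Theta(\ell/m)$.
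\end{proof}

At high latency, then, tall calls serve $\Theta(t^2)$ products each and the packing loss disappears, even though no two products of the batch share a matrix.

\subsection{A removal lemma with cancellations}
Let $|V_1|=|V_2|=|V_3|=N$ and let $\FF$ be a field. A function $F:V_1\times V_2\times V_3\to\FF$ has \emph{type $(p,q,r)$} if
$$
F(i,j,k)=\sum_{\alpha=1}^p\sum_{\beta=1}^q a_\alpha(i,j)\,c_\beta(i,k)\,\bigl\langle f(i),g_{\alpha\beta}(j,k)\bigr\rangle,
$$
where $a_\alpha,c_\beta$ take values in $\FF$, the functions $f,g_{\alpha\beta}$ take values in $\FF^r$, and $\langle\cdot,\cdot\rangle$ is the standard bilinear form. If every edge carries a vector in $\FF^d$, any trilinear form of the three vectors on a triangle has type $(d,d,1)$. The case $d=1$ of the next theorem is Lemma~\ref{lem:rs}. The factor $f(i)$ is there for the induction, which eliminates one $a_\alpha$ or $c_\beta$ at a time and increases $r$.

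\begin{theorem}\label{thm:removal}
For all $p,q,r\ge1$ and $\epsilon>0$ there is $\delta>0$, independent of $\FF$ and $N$, with the following property. If a function of type $(p,q,r)$ is nonzero on $\epsilon N^2$ pairwise edge-disjoint triangles, then it is nonzero on at least $\delta N^3$ triangles.
\end{theorem}
\begin{proof}
Call the given edge-disjoint triangles \emph{special}. We use induction on $p+q$, for all $r$ and $\epsilon$ at once.

\emph{The case $p=q=1$.} Here $F=a(i,j)c(i,k)\langle f(i),g(j,k)\rangle$. We use a second induction on $r$, starting from $r=0$, where $F=0$ and the claim is vacuous. Delete the vertices of $V_1$ that lie in fewer than $\epsilon N/2$ special triangles, together with these triangles. At least $\epsilon N^2/2$ special triangles remain. By Lemma~\ref{lem:rs}, their edges form at least $\delta_0N^3$ triangles, where $\delta_0$ depends only on $\epsilon$. On each of these, $a(i,j)c(i,k)\ne0$ and $g(j,k)\ne0$.

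If $F$ is nonzero on half of them, we are done. Otherwise some edge $j_0k_0$ lies in at least $\delta_0N/2$ of those on which $F$ vanishes. So there is a set $I$ of at least $\delta_0N/2$ undeleted vertices $i$ for which $f(i)$ lies in the hyperplane $g(j_0,k_0)^\perp$. In a basis of this hyperplane, $1_I(i)F(i,j,k)$ has type $(1,1,r-1)$. It is nonzero on at least $\delta_0\epsilon N^2/4$ special triangles, and its support lies in that of $F$. The induction on $r$ applies.

\emph{The case $p+q>2$.} Exchanging $V_2$ and $V_3$ if needed, assume $p\ge2$. Write $F=\sum_\alpha a_\alpha L_\alpha$, where
$$
L_\alpha(i,j,k)=\sum_\beta c_\beta(i,k)\bigl\langle f(i),g_{\alpha\beta}(j,k)\bigr\rangle.
$$
After renumbering, $L_1$ is nonzero on at least $\epsilon N^2/p$ special triangles. Let $E_1$ be the set of their edges $ij$. The function $1_{E_1}(i,j)L_1(i,j,k)$ has type $(1,q,r)$, so by induction it is nonzero on at least $\delta_1N^3$ triangles, where $\delta_1$ depends only on $p,q,r,\epsilon$.

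If $F$ is nonzero on half of these, we are done. Otherwise there are $k_0\in V_3$ and $E_2\subseteq E_1$ with $|E_2|\ge\delta_1N^2/2$ such that
$$
L_1(i,j,k_0)\ne0\quad\text{and}\quad F(i,j,k_0)=0\qquad\text{for all }ij\in E_2.
$$
Define $F'(i,j,k)=1_{E_2}(i,j)L_1(i,j,k_0)F(i,j,k)$. Its support lies in that of $F$ and contains $|E_2|$ special triangles. Subtracting $1_{E_2}(i,j)L_1(i,j,k)F(i,j,k_0)$, which is zero, removes the term $\alpha=1$:
$$
F'(i,j,k)=\sum_{\alpha=2}^p1_{E_2}(i,j)\,a_\alpha(i,j)\Bigl(L_1(i,j,k_0)L_\alpha(i,j,k)-L_\alpha(i,j,k_0)L_1(i,j,k)\Bigr).
$$
We have $L_\alpha(i,j,k_0)=\langle u(i),v_\alpha(j)\rangle$ for the vectors $u(i)=(c_\beta(i,k_0)f(i))_\beta$ and $v_\alpha(j)=(g_{\alpha\beta}(j,k_0))_\beta$ in $\FF^{qr}$. The expression in large parentheses therefore equals
$$
\sum_\beta c_\beta(i,k)\,\bigl\langle u(i)\otimes f(i),\ v_1(j)\otimes g_{\alpha\beta}(j,k)-v_\alpha(j)\otimes g_{1\beta}(j,k)\bigr\rangle.
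$$
So $F'$ has type $(p-1,q,qr^2)$, and the induction on $p+q$ applies.
\end{proof}

\subsection{Bilinear algorithms of bounded depth}
A \emph{block of order $S$} is a triple $(A,B,C)$ of $S\times S$ matrices whose entries are linear forms in $x$, $y$ and $z$, respectively. A \emph{system} is a list of blocks. Its \emph{form} is $\sum\tr(ABC)$, and its \emph{volume} is the sum of the squared orders. A system is \emph{$D$-local} if each entry involves at most $D$ variables and each variable occurs in at most $D$ entries.

We first show that a local system of large blocks cannot be cancelled by a local system of much smaller blocks, unless its form has only small matchings. A variable may occur at unrelated positions, so Theorem~\ref{thm:removal} does not apply directly. We merge the indices that often occur together, and separate the others by a random coloring.

\begin{lemma}\label{lem:scales}
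For all $c,D,\epsilon>0$ there are $\delta>0$ and $t_0\ge1$ such that the following holds over every field and for every $n>0$. Let $\Phi$ be the form of a $D$-local system of volume at most $cn$ whose blocks have order $S$. Let $\Psi$ be the form of a $D$-local system whose blocks have orders at most $S/t_0$. If $\Phi$ has a matching of size at least $\epsilon n$, then $\SR(\Phi+\Psi)\ge\delta n$.
\end{lemma}
\begin{proof}
Arrange the blocks of both systems in three block-diagonal matrices $\sum_xxA_x$, $\sum_yyB_y$ and $\sum_zzC_z$. They are indexed by $V_1\times V_2$, $V_2\times V_3$ and $V_3\times V_1$, for disjoint sets of vertices $V_1,V_2,V_3$. The coefficient of $xyz$ in $\Phi+\Psi$ is $\tr(A_xB_yC_z)$.

Let $M$ be the matching, so $\epsilon n\le|M|\le cDn$. For $e=x_ey_ez_e\in M$, let $W_e$ be the set of vertices that index a nonzero entry of $A_{x_e}$, $B_{y_e}$ or $C_{z_e}$, and let $W_e^a=W_e\cap V_a$. Then $|W_e|\le w:=12D$. A vertex in a block of order $S'$ indexes $2S'$ entries of that block, so it lies in at most $2DS'$ of the sets $W_e$. The \emph{codegree} of two distinct vertices of the same part is the number of $e\in M$ for which $W_e$ contains both.

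\emph{Step 1: clusters.} We use thresholds $1=\theta_0>\theta_1>\dots>\theta_{w^2}>0$, which depend only on $c,D,\epsilon$ and are fixed in Step~4. We take $t_0>2D/\theta_{w^2}$. Each $W_e$ contains fewer than $w^2$ pairs. So there are $g<w^2$ and $M_1\subseteq M$ with $|M_1|\ge\epsilon n/w^2$ such that, for $e\in M_1$, no pair in $W_e$ has codegree in $[\theta_{g+1}S,\theta_gS)$.

Let $G$ be the graph of the pairs with codegree at least $\theta_gS$. Its degrees are at most $2Dw/\theta_g$, and by the choice of $t_0$ all vertices of the second system are isolated. A \emph{cluster} is a set of at most $w$ vertices that induces a connected subgraph of $G$. A \emph{node} is a pair $(P,b)$, where $P$ is a cluster and $b$ is a block of the first system that $P$ meets. Each vertex lies in the clusters of at most $\mu$ nodes, for an integer $\mu$ depending only on $D$ and $\theta_g$. Each block thus has at most $N=\mu S$ nodes per part, and we add dummy nodes to make it exactly $N$.

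\emph{Step 2: edge-disjoint triangles of nodes.} For $e\in M_1$, split $W_e$ into the components of the graph that $G$ induces on it. The coefficient of $e$ in $\Phi$ is the sum of
$$
\tr\bigl(A_{x_e}[P,Q]\,B_{y_e}[Q,R]\,C_{z_e}[R,P]\bigr)
$$
over the components $P\subseteq V_1$, $Q\subseteq V_2$, $R\subseteq V_3$ that lie in the first system. Here brackets denote submatrices. Fix $P_e,Q_e,R_e$ that give a nonzero term. Some block $b_e$ meets all three, so $e$ defines a triangle of nodes of $b_e$.

If $P_e=P$ and $Q_e=Q$, then $x_e$ occurs in one of the at most $w^2$ entries indexed by $P\times Q$. The same holds for the other two edges, so each pair of nodes is used by at most $w^2D$ monomials $e$. A greedy choice gives $M_2\subseteq M_1$ whose triangles are edge-disjoint, with $|M_2|\ge\epsilon_2n$ for $\epsilon_2=\epsilon/(3w^4D)$.

Label the three edges of each of these triangles by the three submatrices above, and label all other edges by zero. Let $F_b$ be the trace of the product of the labels along a triangle of nodes of $b$. After ordering each cluster and padding the labels to order $w$, we see that $F_b$ has type $(w^2,w^2,1)$. Call a triangle \emph{live} if $F_b$ is nonzero on it. The triangles of $M_2$ are live.

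\emph{Step 3: many live triangles.} The first system has at most $cn/S^2$ blocks. Those with fewer than $\epsilon_2S^2/(2c)$ triangles of $M_2$ hold at most $\epsilon_2n/2$ of them, and no block holds more than $N^2$. So at least $\epsilon_2n/(2N^2)$ blocks hold at least $\epsilon_2N^2/(2c\mu^2)$ each. Applying Theorem~\ref{thm:removal} to each of these blocks gives at least $2\gamma nS$ live triangles in total, where $\gamma>0$ depends only on $c,D,\epsilon$ and $\theta_g$.

\emph{Step 4: many clean triangles.} The edges $PQ$, $QR$, $RP$ of a live triangle come from monomials $e_1,e_2,e_3\in M_2$, any two of which determine the triangle. Call it \emph{clean} if
$$
W^2_{e_1}\cap W^2_{e_2}=Q,\qquad W^3_{e_2}\cap W^3_{e_3}=R,\qquad W^1_{e_3}\cap W^1_{e_1}=P.
$$
If the first equality fails, then $W_{e_2}$ contains the first vertex $u$ of $Q=Q_{e_1}$ and some $v\in W^2_{e_1}\setminus Q_{e_1}$. These lie in different components of $W_{e_1}$, so their codegree is below $\theta_gS$. Since $e_1\in M_1$, it is below $\theta_{g+1}S$. Thus each $e_1$ admits at most $w\theta_{g+1}S$ such $e_2$.

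The other two equalities are symmetric, so at most $3cDw\theta_{g+1}nS$ live triangles are not clean. As $\gamma$ does not depend on $\theta_{g+1}$, we can define the thresholds recursively by $\theta_{g+1}=\min\{\theta_g/2,\gamma/(3cDw)\}$. At least $\gamma nS$ live triangles are then clean.

\emph{Step 5: isolation.} Each vertex independently picks a uniformly random color from three letters $\mathsf X,\mathsf Y,\mathsf Z$ and the nodes whose cluster contains it. For $e\in M_2$, keep $x_e$ if all vertices of $P_e$ have color $(P_e,b_e)$, all vertices of $Q_e$ have color $(Q_e,b_e)$, and all other vertices of $W_e^1\cup W_e^2$ have color $\mathsf X$. Use the same rule for $y_e$, with $Q_e$, $R_e$, $W_e^2\cup W_e^3$ and $\mathsf Y$, and for $z_e$, with $R_e$, $P_e$, $W_e^3\cup W_e^1$ and $\mathsf Z$. Set all variables that are not kept to zero.

Suppose that $x_e$ and $y_{e'}$ are kept and that $v\in W_e^2\cap W_{e'}^2$. The color of $v$ shows that $(Q_e,b_e)=(Q_{e'},b_{e'})$ and $v\in Q_e$. The same holds in the other two parts. So for three kept variables, $\tr(A_xB_yC_z)$ is the value of $F_b$ if their edges form a triangle of nodes of a block $b$, and is zero otherwise. What remains of $\Phi+\Psi$ thus has the shape required by Lemma~\ref{lem:slice}.

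The conditions for keeping the three variables of a clean triangle are consistent and concern at most $3w$ vertices. They hold with probability at least $(\mu+3)^{-3w}$. Some coloring therefore leaves at least $\gamma(\mu+3)^{-3w}nS$ nonzero coefficients, and Lemma~\ref{lem:slice} gives
$$
\SR(\Phi+\Psi)\ge\frac{\gamma}{3\mu(\mu+3)^{3w}}\,n.
$$
Let $\delta$ be the least of these constants over all $g<w^2$.
\end{proof}

Next we make a small circuit of bounded depth local by removing a few inputs and gates, that is, by replacing their values with zero. The argument is of the kind used for bounded-depth superconcentrators and matrix products~\cite{DDPW,RazS}. We need a version in which the fraction of removed gates is an arbitrarily small function of the locality.

\begin{lemma}\label{lem:local}
For all $c,\eta>0$, every depth $\Delta$ and every positive function $f$ on the positive integers, there is $D_0$ such that the following holds for every $n>0$. Take a linear circuit of depth at most $\Delta$ with at most $cn$ wires, and a list of at most $cn$ of its inputs and gates, with repetitions allowed. For some $D\le D_0$ we can remove at most $\eta n$ inputs and at most $f(D)n$ gates so that each item of the list depends on at most $D$ inputs, and each input affects at most $D$ items.
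\end{lemma}
\begin{proof}
Say that an input or gate \emph{sees} an input if a path from the latter reaches it and avoids everything removed. We first prove the statement with the conclusion that every input and gate sees at most $D$ inputs. We use induction on $\Delta$, and for $\Delta=0$ we take $D=1$.

For $\Delta>0$ and each integer $D\ge1$, let $r=\lceil2cD/\eta\rceil$, choose integers $1=d_0<d_1<\dots<d_r$ with $d_{i+1}\ge2c/f(Dd_i)$, and put $f'(D)=\frac12\min_{i<r}f(Dd_i)$. Apply the induction hypothesis, with $\eta/2$ and $f'$, to the part of the circuit of depth less than $\Delta$. This gives a bounded value of $D$.

For some $i<r$, the gates at depth $\Delta$ with fan-in in $(d_i,d_{i+1}]$ have at most $cn/r$ incoming wires in total. Together they see at most $cnD/r\le\eta n/2$ inputs, which we remove. We also remove the gates at depth $\Delta$ with fan-in above $d_{i+1}$, of which there are at most $cn/d_{i+1}\le f(Dd_i)n/2$. Now every gate sees at most $Dd_i$ inputs, and in total at most $\eta n$ inputs and $f(Dd_i)n$ gates have been removed. Since $Dd_i$ is bounded independently of $n$ and of the circuit, the induction is complete.

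Finally, let $a=\lceil2c/\eta\rceil$, and apply what we proved with $\eta/2$ and the function $D\mapsto f(aD)$. At most $cnD/(aD)\le\eta n/2$ inputs are seen by more than $aD$ items. Removing them proves the lemma with $aD$ in place of $D$.
\end{proof}

The two lemmas give the lower bound for units that are too large, and also for units that are too small.

\begin{theorem}\label{thm:depth}
For all $c$ and $\Delta$ there is $t_1$ such that the following holds over every field, for all $K\ge1$ and $\ell\ge0$. Suppose that $s\ge t_1$, and that $\sqrt m\ge t_1s$ or $\sqrt m\le s/t_1$. Then every bilinear algorithm of depth $\Delta$ for the $(K,s)$-batch problem on the $(m,\ell)$-TCU takes time greater than $cKs^2$.
\end{theorem}
\begin{proof}
Let $n=Ks^2$, and suppose that an algorithm takes time at most $cn$. Multiplying each output by its own variable $z$ and summing gives the form $\Gamma=\sum_{e=1}^K\tr(X_eY_eZ_e)$. It comes from a $1$-local system of volume $n$ with blocks of order $s$. Its monomials with $i+j+k\equiv0\pmod s$ form a matching of size $n$.

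Reverse the wires of the output circuit and feed the variables $z$ into its outputs. This adds at most $n$ wires and one level. The reversed circuit computes the $z$-form that multiplies each result of the second phase. Split the tall calls into square ones, padding with zeros, and transpose those whose left operand holds $y$-forms. We obtain
$$
\Gamma=\Phi+\Lambda,
$$
where $\Phi$ is the form of the calls, with blocks of order $S$, and $\Lambda$ is the form of the scalar products, with blocks of order $1$. Their total volume is at most $2cn$. Their at most $6cn$ entries are computed by three linear circuits of depth at most $\Delta+1$, with at most $(c+1)n$ wires in all.

Let $c'=6c+1$, and let $\delta(D)$ and $t_0(D)$ be given by Lemma~\ref{lem:scales} for the parameters $c'$, $D+1$ and $1/10$. Apply Lemma~\ref{lem:local} to the disjoint union of the three circuits and the list of all nonzero entries, with $c'$, $\eta=1/10$ and $f(D)=\delta(D)/2$. Put $t_1=\max_{D\le D_0}t_0(D)$, which depends only on $c$ and $\Delta$.

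Let $\Gamma',\Phi',\Lambda'$ be the forms after the removals. The systems of $\Phi'$ and $\Lambda'$ are together $D$-local, and $\Gamma'$ has a matching of size at least $9n/10$. Removing the inputs preserves the identity $\Gamma=\Phi+\Lambda$. Removing the gates then changes each entry by a linear combination of the forms those gates computed. There are at most $f(D)n$ such forms, each in one group of variables, so
\begin{equation}\label{eq:small}
\SR(\Gamma'-\Phi'-\Lambda')<\delta(D)n.
\end{equation}
In each of the following cases, Lemma~\ref{lem:scales} contradicts~\eqref{eq:small}.
\begin{itemize}
\item If $S\le s/t_1$, apply it to $\Gamma'$ and $-\Phi'-\Lambda'$.
\item If $S\ge t_1s$ and $\Phi'$ has a matching of size at least $n/10$, apply it to $\Phi'$ and $\Lambda'-\Gamma'$.
\item Otherwise, a maximal matching of $\Phi'$ has fewer than $3n/10$ variables. Setting them to zero makes $\Phi'$ vanish and preserves~\eqref{eq:small}. It leaves a matching of size at least $6n/10$ in $\Gamma'$. Since $1\le s/t_1$, the lemma applies to what remains of $\Gamma'$ and $-\Lambda'$.\qedhere
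\end{itemize}
\end{proof}

Conversely, the standard algorithm has depth one and takes time $O(Ks^2)$ if $s=O(1)$, or if $\sqrt m=\Theta(s)$ and $\ell=O(m)$. For $\ell=O(m)$ these are therefore exactly the cases in which linear time is possible in bounded depth. The same argument gives the statement on subrank announced in the introduction.

\begin{corollary}\label{cor:subrank}
Fix $c$ and $\Delta$. Suppose that $\tr(ABC)=\sum_{e=1}^rx_ey_ez_e$ over some field, for a block $(A,B,C)$ of order $t$ whose entries are computed by linear circuits of depth at most $\Delta$ with at most $ct^2$ wires in all. Then $r=o(t^2)$.
\end{corollary}
\begin{proof}
Let $n=t^2$, and suppose that $r\ge\epsilon n$ for a fixed $\epsilon>0$. Let $\delta(D)$ be given by Lemma~\ref{lem:scales} for the parameters $1$, $D$ and $\epsilon/10$. Apply Lemma~\ref{lem:local} with the constant $\max\{c,3\}$, with $\eta=\epsilon/10$ and with $f(D)=\frac12\min\{\delta(D),\epsilon/5\}$. We get a $D$-local block with form $\Phi'$, and a diagonal form $\Gamma'$ with at least $9\epsilon n/10$ terms, such that $\SR(\Phi'-\Gamma')\le f(D)n$.

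The form $\Gamma'$ comes from a $1$-local system of blocks of order $1$. So for large $t$, Lemma~\ref{lem:scales} shows that every matching of $\Phi'$ has size less than $\epsilon n/10$. Setting the variables of a maximal one to zero leaves a diagonal form with at least $6\epsilon n/10$ terms. By Lemma~\ref{lem:slice} with $N=1$, its slice rank is at least $\epsilon n/5>f(D)n$, a contradiction.
\end{proof}

\section{Relation with the external memory model}\label{sec:emem}
It is shown in~\cite{CSV} that an I/O lower bound for a memory of $3m+O(1)$ words and blocks of one word is also a time lower bound for a TCU restricted to square calls. For one large product by semiring operations and $\ell=O(m)$, this bound is tight.

It is not tight for batches. Whenever $m\ge s^2$, the $(K,s)$-batch problem is solved by semiring operations with $O(Ks^2)$ I/Os, by loading one pair of matrices at a time. Corollary~\ref{cor:tight} and~\eqref{eq:rs} show that its semiring TCU time is $\Theta(Ks^3)$ once $m$ is large enough in terms of $s$, even with tall calls and no latency. An algorithm can leave part of a cache unused at no cost, whereas every call pays for the whole unit. Since I/O complexity cannot increase with the memory size, no lower bound transferred from it can detect this loss.

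\section{Conclusion}
A larger tensor unit can replace a smaller one on batches with a slowdown that is subpolynomial in the ratio of their orders. For semiring algorithms the best possible slowdown is given by the Ruzsa--Szemer\'edi function, and cancellation in bounded depth does not make it constant. The following questions remain open.
\begin{itemize}
\item Does the loss persist in unbounded depth, or when the unit may apply dense constant matrices over a field? A first step is to decide whether Corollary~\ref{cor:subrank} holds for arbitrary linear maps.
\item Theorem~\ref{thm:removal} iterates the triangle removal lemma, so the bound in Theorem~\ref{thm:depth} grows extremely slowly. Can cancellation in bounded depth beat the best packing by more than a constant factor?
\item Exact semiring algorithms lose an unbounded factor, while approximate ones with a very wide numerical range lose a constant. What is the trade-off between range, accuracy and slowdown?
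\end{itemize}

\end{document}
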